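# The global control of many particles in the Stokes limit, given one body of generic shape

Claude

*Autonomous unpublished manuscript*

## Abstract

A particle driven through a viscous fluid moves every other particle in that fluid, so it is natural to ask whether one actuator can arrange an entire suspension. In this work, we prove that it can, provided that one body in the system is star-shaped and of generic smooth shape. This body may be driven, passive or clamped, and it may be arbitrarily close to a sphere. With the exact no-slip hydrodynamics of three-dimensional Stokes flow, a force or a torque on a single particle then satisfies the Lie rank condition, for all positions and orientations, at *every* contact-free configuration. The system is therefore controllable on each connected component of its state space. Once the container and a countable catalogue of smooth particle shapes are fixed, the same generic body serves for all particle numbers and sizes. In particular, one nearly spherical particle can steer any finite collection of spheres in unbounded fluid between any two contact-free configurations. The proof rests on a second result: the scattering operators of rigid bodies obey no analytic identity other than reciprocity. Genericity cannot be omitted for torque control, and we do not settle whether it can be omitted for force-driven spheres.

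## 1. Introduction

Optical traps and magnetic fields can apply a prescribed force or torque to one microscopic particle, but addressing many particles separately is much harder. Hydrodynamic interactions offer an alternative, since a driven particle acts on all of its neighbours. However, it acts on all of them at once, and three scalar inputs must then govern arbitrarily many degrees of freedom.

Walker, Ishimoto, Gaffney & Moreau (2022) posed this problem for a system of spheres and analysed the case of two. For a force on one sphere, they reduced the controllability of the two positions to the non-vanishing of a determinant, which they checked numerically. For a torque, they found that the positions are confined to a two-dimensional set. They left open the many-particle problem and asked whether boundaries might improve torque control. Shum *et al.* (2025) subsequently constructed manoeuvres for one or two passive particles in the far-field approximation, noting that these do not readily extend to larger numbers. Related results concern point particles with singular pairwise interactions (Mertz, Nersesyan & Rissel 2026) and Stokes flows with infinite-dimensional boundary controls (Glass & Horsin 2016; Kolumbán 2022).

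For global control, it is not enough to verify a rank condition at most configurations. In the far-field sphere–tracer model of Walker *et al.*, the condition fails only at the separation $3/2$, yet no trajectory can cross that separation. Such barriers must be excluded everywhere, including in tightly packed clusters, where no usable formula for the mobility is available.

Genericity suggests a way forward. A generic pair of vector fields is controllable (Lobry 1972), though hydrodynamic fields cannot be perturbed freely. For a single swimmer, analytic dependence on shape gives generic controllability (Chambrion & Munnier 2012; Lohéac & Munnier 2014), and flat or rough walls can enlarge the reachable set (Alouges & Giraldi 2013; Gérard-Varet & Giraldi 2015). Here, we will show that the shape of one surface, a function of two variables, is enough freedom to remove every degenerate state from systems of arbitrarily high dimension.

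We formulate the problem and state this result in §2. In §3, we show that the scattering operator of a generic body may be treated as a freely variable symmetric operator. We use this in §4 to establish controllability, and we specialise to spheres in §5. Supporting arguments are collected in the appendices.

## 2. Controllability

We consider the Stokes equations with unit viscosity,
$$
\Delta u=\nabla p,\qquad \nabla\cdot u=0,
$$
in a connected open set $\Omega\subset\mathbb R^3$ with smooth boundary. This container may be unbounded, and may be all of $\mathbb R^3$. A *body* is the closure of a bounded domain with smooth connected boundary. We fix a countable *catalogue* of bodies, each with its centroid at the origin.

A *system* consists of $N\ge1$ mobile bodies $a_1K_1,\dots,a_NK_N$, with $K_j$ in the catalogue and sizes $a=(a_j)\in(0,\infty)^N$, together with one distinguished body
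$$
B=B_\varrho=\{r\omega:\ \omega\in S^2,\ 0\le r\le\varrho(\omega)\}.
$$
Its shape $\varrho$ belongs to the space $\mathcal S$ of positive smooth functions on $S^2$, with the $C^\infty$ topology. The body $B$ is either mobile or clamped at a prescribed placement.

The state $X$ lists the positions and orientations of the mobile bodies. The state space $P$ consists of all states in which the bodies are disjoint and contained in $\Omega$. Its dimension is $n=6(N+1)$, or $n=6N$ if $B$ is clamped. The fluid domain is connected in every state.

We express points and vectors in the frame of $B$, without subtracting the velocity of $B$. A tangent vector to $P$ is then a list $U\in\mathbb R^n$ of rigid velocity fields $U_1,\dots,U_N,U_B$, where $U_B=0$ if $B$ is clamped.

Let $V$ be the completion of the divergence-free test fields on $\mathbb R^3$ in the inner product $\langle u,u'\rangle=\int\nabla u:\nabla u'$. For a closed set $K$, let $V_K$ be the closure of those test fields supported off $K$. Given $U$, choose a divergence-free test field $\psi_U$ in $\Omega$ that equals the prescribed rigid velocity near each body. The no-slip flow $u_U$ is the element of least norm in $\psi_U+V_K$, where $K$ is the complement of the fluid. The resistance and mobility matrices are defined by
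$$
U'\cdot RU=\langle u_U,u_{U'}\rangle=\langle u_U,\psi_{U'}\rangle,\qquad M=R^{-1}. \tag{2.1}
$$

One mobile body, which may or may not be $B$, is *driven*, and the other mobile bodies are free of force and torque. Let $U_*$ be the velocity field of the driven body and $x_*$ the position of its origin. A force $e\in\mathbb R^3$ at $x_*$, or a torque $e$, is the covector $f_e$ given by
$$
f_e\cdot U=e\cdot U_*(x_*)\qquad\text{or}\qquad f_e\cdot U=\tfrac12\,e\cdot(\nabla\times U_*),
$$
respectively. We put $g_e=Mf_e$ and use subscripts $x,y,z$ for the coordinate directions. Either type of actuation gives a driftless system,
$$
\dot X=F_x(t)\,g_x(X)+F_y(t)\,g_y(X)+F_z(t)\,g_z(X). \tag{2.2}
$$
Resolving the control in the laboratory frame instead changes neither the trajectories nor the span of the Lie brackets.

**Definition 1.** The system is *controllable in* $Q\subset P$ if any two states of $Q$ can be joined, in any prescribed positive time, by a trajectory of (2.2) that remains in $Q$. It has *full rank* at $X$ if $g_x,g_y,g_z$ and their iterated Lie brackets span the tangent space at $X$.

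We use the following classical result (see Coron 2007).

**Theorem 1 (Rashevski–Chow).** *A smooth driftless system that has full rank throughout a connected open set is controllable in that set.*

We also need a precise notion of an exceptional shape.

**Definition 2.** A subset of $\mathcal S$ is *negligible* if it is covered by countably many zero sets $\{\varrho\in\mathcal U:\phi(\varrho)=0\}$. Here $\mathcal U$ is open, and $\phi$ is continuous, real-analytic on finite-dimensional affine slices, and not identically zero on any non-empty open set.

A negligible set is meagre, so its complement is dense. It also has probability zero for shapes whose spherical-harmonic coefficients are independent random variables with densities (Appendix A).

**Theorem 2.** *Fix the container, the catalogue and, for the clamped case, the placement of $B$. There is a negligible set $\mathcal N\subset\mathcal S$ such that, for every $\varrho\notin\mathcal N$, the system (2.2) has full rank at every state in $P$. This holds simultaneously*

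- *for every $N\ge1$, every choice of bodies from the catalogue and all sizes $a$;*
- *for $B$ mobile or clamped, and for every choice of driven body;*
- *for control by a force and for control by a torque.*

*Each of these systems is therefore controllable in every connected open subset of its state space.*

## 3. A single body in flow

### 3.1. Geometry and hydrodynamics

We call the interior $D$ of any $B_{\varrho'}$ an *envelope*, and we fix one throughout this section. Let $\mathcal H$ be the closed subspace of $L^2(D)^3$ consisting of Stokes flows, with inner product $(\cdot,\cdot)$. Let $\mathcal K$ be the separable Banach space of compact self-adjoint operators on $\mathcal H$. We write $\lambda\odot\lambda'=\lambda\otimes\lambda'+\lambda'\otimes\lambda$.

For compact $K\subset D$, let $\Pi_K$ be the orthogonal projection of $V$ onto $V_K^\perp$. Cutting off a vector potential turns $w\in\mathcal H$ into a divergence-free test field $\tilde w$ that equals $w$ near $K$. The *scattering operator* $T_K$ is defined by
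$$
(T_Kw,w')=\langle\Pi_K\tilde w,\Pi_K\tilde w'\rangle .
$$
It does not depend on the cut-off. Interior estimates make $w\mapsto\tilde w$ compact, so $T_K\in\mathcal K$. This operator collects the resistance tensors of all orders (see Moreau 2026), and its symmetry is Lorentz reciprocity.

Let
$$
G(x,y)=\frac1{8\pi}\left(\frac{I}{|x-y|}+\frac{(x-y)(x-y)^T}{|x-y|^3}\right)
$$
be the Stokeslet, and let $G_B$ be the no-slip Green's function of the exterior of $B\subset D$. The flow $\Pi_B\tilde w$ equals $w$ on $B$. It is a single-layer potential $G\sigma_w$, and
$$
(T_Bw,w')=\int_{\partial B}\sigma_w\cdot w'. \tag{3.1}
$$
When the ambient flow $w$ passes the stationary body $B$, the total velocity at $x\in D\setminus B$ is
$$
\Lambda_xw=w(x)-G\sigma_w(x).
$$
The operator $\Lambda_x:\mathcal H\to\mathbb R^3$ is analytic in $x$. The following properties are proved in Appendix B.

**Lemma 1.**

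(a) *If $K\subset K'$, then $T_K\le T_{K'}$. If compact sets decrease to $K$, their operators converge to $T_K$ in norm.*

(b) *Adjoining a straight segment to $K$ does not change $T_K$.*

(c) *For $K$ the image of a smooth embedding of the closed unit ball, $T_K$ is continuous in the embedding and analytic on finite-dimensional affine slices. The same holds for $\varrho\mapsto T_{B_\varrho}$.*

(d) *Let $x\ne y$ lie in $D\setminus B$. Let $E_1,E_2$ be spheroids centred at the origin, with translational resistance matrices $C_1,C_2$, and put*
$$
K(\varepsilon)=B\cup(x+\varepsilon_1E_1)\cup(y+\varepsilon_2E_2).
$$
*Then $T_{K(\varepsilon)}$ extends analytically to $\varepsilon=0$, where it equals $T_B$ and*
$$
\partial_1T=\Lambda_x^*C_1\Lambda_x,\qquad \partial_2T=\Lambda_y^*C_2\Lambda_y,\qquad
\partial_1\partial_2T=-\big(\Lambda_x^*C_1G_B(x,y)C_2\Lambda_y+\text{adjoint}\big).
$$

(e) *For any open ball $O\subset D\setminus B$, the vectors $\Lambda_x^*e$, with $x\in O$ and $e\in\mathbb R^3$, span a dense subspace of $\mathcal H$.*

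### 3.2. Excluding hidden identities

Physical scattering operators form a very thin subset of $\mathcal K$. Nevertheless, they satisfy no non-trivial analytic equation.

**Theorem 3.** *Let $\Psi$ be a real-analytic function on an open ball $\mathcal O\subset\mathcal K$. Suppose that $B_\varrho\subset D$, $T_{B_\varrho}\in\mathcal O$ and $\Psi(T_{B_\varrho})=0$ for all $\varrho$ in a non-empty open set $\mathcal U\subset\mathcal S$. Then $\Psi\equiv0$.*

We will continue the identity to bodies that carry small beads on thin stalks, and then remove the stalks. Analytic continuation towards degenerate domains was used in a spectral setting by Privat & Sigalotti (2010).

*Proof.* Fix $\varrho\in\mathcal U$ and write $B=B_\varrho$. Choose a ball $O\subset D\setminus B$ and points $x,y\in O$ on different rays from the origin. Let $\mathcal I$ be the union of the two radial segments joining them to $\partial B$, and let $K_\eta$ be the union of $B$ and the closed $\eta$-neighbourhood of $\mathcal I$. By Lemma 1(a,b), we may fix $\eta>0$ such that $K_\eta\subset D$ and
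$$
T_K\in\mathcal O\quad\text{for every compact }K\text{ with }B\subset K\subset K_\eta .
$$

*Continuation.* Consider the open set of embeddings of the ball whose image $K\subset D$ has $T_K\in\mathcal O$. Near an embedding with image $B$, all images are radial graphs from $\mathcal U$, so $\Psi(T_K)=0$ there. By analyticity along lines in convex neighbourhoods, $\Psi(T_K)$ vanishes on the whole connected component. In particular, it vanishes along any isotopy of $B$ through bodies lying between $B$ and $K_\eta$.

*Growing beads.* Take $\varepsilon_1,\varepsilon_2>0$ so small that the beads of $K(\varepsilon)$ are disjoint, miss $B$ and lie in the interior of $K_\eta$. For small $\delta>0$, deform $B$ in two stages.

First, follow the flow of $\chi(z)z$, where $\chi\ge0$ is smooth, positive on $\mathcal I$ and supported within $\delta$ of $\mathcal I$. This draws out two fingers, whose interiors contain $x$ and $y$ after a finite time. Second, follow the flow of $\chi_1(z)(z-x)+\chi_2(z)(z-y)$, where $\chi_i\ge0$ is smooth and positive exactly inside the $i$th bead enlarged by the factor $1+\delta$. After a finite time, the body contains both beads.

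Every intermediate body lies between $B$ and $K_\eta$. The final body contains $K(\varepsilon)$ and lies in a neighbourhood of $K(\varepsilon)\cup\mathcal I$ that shrinks to this set as $\delta\to0$. Lemma 1(a,b) therefore gives
$$
\Psi(T_{K(\varepsilon)})=0 .
$$

*Differentiation.* Apply $\partial_1\partial_2$ at $\varepsilon=0$. By Lemma 1(d),
$$
\Psi'(T_B)\big[\Lambda_x^*C_1G_B(x,y)C_2\Lambda_y+\text{adjoint}\big]
=\Psi''(T_B)\big[\Lambda_x^*C_1\Lambda_x,\ \Lambda_y^*C_2\Lambda_y\big]. \tag{3.2}
$$
By continuity, this holds for all distinct $x,y\in O$. A prolate spheroid has unequal axial and transverse resistances (Kim & Karrila 2005), so the resistance matrices of its rotations span all symmetric matrices. As (3.2) is bilinear in $(C_1,C_2)$, we may take $C_1=ee^T$ and $C_2=e'e'^T$ for any non-zero $e,e'$.

Put $\alpha(x,y)=\Psi'(T_B)[\Lambda_x^*e\odot\Lambda_y^*e']$. The functions $\alpha$ and $G_B-G$, and the right-hand side of (3.2), are analytic on $O\times O$. Hence $\alpha(x,y)\,e\cdot G(x,y)e'$ extends analytically across the diagonal. On a line $x=y+s\omega$ with $|\omega|=1$, this says that
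$$
\big(e\cdot e'+(e\cdot\omega)(e'\cdot\omega)\big)\,\frac{\alpha(y+s\omega,y)}{|s|}
$$
is analytic at $s=0$. The first factor is non-zero for a dense set of $\omega$, and $|s|$ is not a quotient of analytic functions. Thus $\alpha\equiv0$.

By Lemma 1(e), it follows that $\Psi'(T_B)=0$. Since $\varrho\in\mathcal U$ was arbitrary, each directional derivative of $\Psi$ satisfies the hypothesis of the theorem. Inductively, all derivatives of $\Psi$ vanish at $T_B$, so $\Psi\equiv0$. ∎

### 3.3. From operators to shapes

Loss of rank is a system of equations involving both the scattering operator and an unknown state. The next result shows that, for a generic shape, such equations are solvable only if they remain solvable under all small perturbations of the operator, physical or not.

**Proposition 1.** *Let $\Phi=(\Phi_k)$ be a countable family of real-analytic functions on an open set $\mathcal W\subset\mathcal K\times\mathbb R^d$. Outside a negligible set, every $\varrho$ with $B=B_\varrho\subset D$ has the following property. If $\Phi(T_B,q)=0$ for some $q$, then there is an analytic map $q(T)$, defined on a neighbourhood of $T_B$ in $\mathcal K$ and with graph in $\mathcal W$, such that $\Phi(T,q(T))\equiv0$.*

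*Proof.* We first construct countably many analytic maps $q_i$, on open subsets of $\mathcal K$, such that whenever $\Phi(T,\cdot)$ has a zero, some $q_i(T)$ is a zero. The construction works in any separable Banach space.

Let $d=1$ and $\Phi(T,q)=0$. If every $q$-derivative of every $\Phi_k$ vanishes at $(T,q)$, then $\Phi(T,\cdot)$ vanishes on an interval, and a rational constant is a zero. Otherwise, $(T,q)$ belongs to one of the sets
$$
\{\partial_q^l\Phi_k=0,\ \partial_q^{l+1}\Phi_k\ne0\}.
$$
By the implicit function theorem and separability, each of these is a countable union of analytic graphs. For general $d$, apply this case over $\mathcal K\times\mathbb R^{d-1}$, substitute for the last coordinate, and use induction.

We may take the domain of each $q_i$ to be a ball. Put $\Psi_{ik}(T)=\Phi_k(T,q_i(T))$. For each $\Psi_{ik}\not\equiv0$, discard the shapes with $\Psi_{ik}(T_{B_\varrho})=0$. These form a negligible set, by Theorem 3 and Lemma 1(c). For any remaining shape, $\Phi(T_B,q_i(T_B))=0$ forces $\Psi_{ik}\equiv0$ for every $k$. ∎

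## 4. Many bodies

### 4.1. Geometry and hydrodynamics

Choose countably many envelopes whose radius functions are dense in $\mathcal S$. For any shape and state, one of them contains $B$ and has closure disjoint from the other bodies and from the complement of $\Omega$. There are only countably many choices of envelope, coordinate chart and discrete data in Theorem 2. We may therefore fix these choices, and unite the resulting negligible sets at the end. Only pairs $(X,a)$ for which $\overline D$ misses the other solids are considered below.

We express the mobility in terms of $T_B$ by the usual multiple-scattering decomposition (compare Cichocki *et al.* 1994). Replace $B$ by fluid, and let $u_U^0$, $R^0$ and $G^0$ be the resulting flow, resistance matrix and no-slip Green's function. The entries of $R^0$ involving $U_B$ are zero. Define $L:\mathbb R^n\to\mathcal H$ and $H\in\mathcal K$ by
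$$
LU=(U_B-u_U^0)|_D,\qquad Hw(x)=\int_D(G^0-G)(x,y)\,w(y)\,dy .
$$
None of $R^0,L,H$ depends on $\varrho$, and all are analytic in $(X,a)$ (Appendix C). For $T\in\mathcal K$, wherever the inverses exist, set
$$
W=(1+HT)^{-1}L,\qquad \hat H=(1+HT)^{-1}H,\qquad R=R^0+L^*TW,\qquad M=R^{-1}. \tag{4.1}
$$
This defines fields $g_e=Mf_e$ that are analytic in $(T,X,a)$. We write $G_X$ for the no-slip Green's function of the actual fluid domain.

**Lemma 2.** *At $T=T_B$, the inverses in (4.1) exist, $M$ is the true mobility, and $W$ is injective. For $x,y\in D\setminus B$,*
$$
\Lambda_xWU=U_B(x)-u_U(x),\qquad \Lambda_x\hat H\Lambda_y^*=(G_X-G_B)(x,y). \tag{4.2}
$$

*Proof.* The kernel $G^0-G$ is a Stokes flow in each variable. Hence (3.1) gives
$$
G^0\sigma_w=G\sigma_w+HT_Bw\quad\text{in }D, \tag{4.3}
$$
which equals $(1+HT_B)w$ on $B$. If $(1+HT_B)w=0$, then $G^0\sigma_w$ has zero energy and vanishes. By (4.3), $\Lambda_xw\equiv0$, so $w=0$ by Lemma 1(e). The Fredholm alternative shows that $1+HT_B$ is invertible.

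For $w=WU$, the flow $u_U^0+G^0\sigma_w$ satisfies all the boundary conditions, so it is $u_U$. Its two terms are orthogonal in $V$, and the second has energy $(T_Bw,LU)$. This identifies $R$, and (4.3) gives the first formula in (4.2).

Next, let $\lambda=\Lambda_y^*e$. The flow $G_B(\cdot,y)e$ equals $G\mu$, where $\mu$ consists of the point force at $y$ and its reaction on $\partial B$. By the symmetry of $G$, the pairing of $\mu$ with any $w'\in\mathcal H$ is $e\cdot\Lambda_yw'=(\lambda,w')$. Thus $G^0\mu=G\mu+H\lambda$ in $D$. With $w=\hat H\lambda$, the flow $G^0\mu-G^0\sigma_w$ vanishes on $B$, so it is $G_X(\cdot,y)e$. Subtracting $G\mu$ and using (4.3) gives the second formula.

Finally, if $WU=0$, then $u_U=U_B$ throughout the fluid by analytic continuation. The no-slip condition on $\partial\Omega$, or decay when $\Omega=\mathbb R^3$, forces $U_B=0$. Hence $U=0$. ∎

Put $J=WM$ and $\Gamma=\hat H+JRJ^*$. Differentiating (4.1) in directions $A,A'\in\mathcal K$ gives $\partial_TR[A]=W^*AW$ and $\partial_TJ[A]=-\Gamma AJ$, so that
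$$
\partial_TM[A]=-J^*AJ,\qquad \partial_T^2M[A,A']=J^*(A\Gamma A'+A'\Gamma A)J. \tag{4.4}
$$
At $T=T_B$, the kernels $j_X(x)=\Lambda_xJ$ and $\Gamma_X(x,y)=\Lambda_x\Gamma\Lambda_y^*$ satisfy
$$
j_X(x)RU=U_B(x)-u_U(x),\qquad \Gamma_X(x,y)=(G_X-G_B)(x,y)+j_X(x)\,R\,j_X(y)^T. \tag{4.5}
$$
These formulae extend both kernels from $D\setminus B$ to the *whole* fluid, where they are smooth and biharmonic in each spatial variable.

For $v\in\mathbb R^n$, the field $\Delta\psi_v$ has compact support in the fluid and is $L^2$-orthogonal to every rigid field. Integration by parts in (2.1) therefore yields
$$
\int j_X(x)^T\Delta\psi_v(x)\,dx=v. \tag{4.6}
$$
The same $\psi_v$ serves for all nearby states.

### 4.2. Excluding locked states

Let $\Sigma_X\subset\mathbb R^n$ consist of the velocities that leave the geometry unchanged in the frame of $B$. Thus $U\in\Sigma_X$ when each $U_j-U_B$ is tangent to the surface of the $j$th body and $U_B$ is tangent to $\partial\Omega$. These conditions involve only the symmetry algebras of the solids, transported by their placements and scalings. Hence $\Sigma_X$ depends analytically on $(X,a)$ and has constant codimension $m$. No non-zero translation is tangent to a closed surface, so $m\ge3N$.

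**Lemma 3.** *Outside a negligible set of shapes, there is no $(X,a)$ at which both $g_x$ and $g_y$ belong to $\Sigma_X$.*

*Proof.* Locally, choose a linear surjection $\pi:\mathbb R^n\to\mathbb R^m$ with kernel $\Sigma_X$, analytic in $q=(X,a)$. Apply Proposition 1 to $\Phi=(\pi g_x,\pi g_y)$. If a non-exceptional shape had a zero, we would obtain an identity $\Phi(T,q(T))\equiv0$. At $(T_B,q(T_B))$, differentiating it gives
$$
\operatorname{rank}\partial_T\Phi\le\operatorname{rank}\partial_q\Phi. \tag{4.7}
$$

Since $J$ is injective, (4.4) shows that $\partial_TM[A]$ ranges over all symmetric matrices. Thus $\partial_T(g_x,g_y)$ ranges over the hyperplane $\{(U,U'):f_y\cdot U=f_x\cdot U'\}$, and the left-hand side of (4.7) is at least $2m-1$.

Each element of $\Sigma_X$ generates a curve of states along which the solids and their centroids are stationary in the frame of $B$. The equation $\Phi=0$ persists along this curve. Hence the right-hand side of (4.7) is at most $m+N$. We obtain $m\le N+1$, contradicting $m\ge3N$. ∎

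### 4.3. Establishing controllability

We now prove Theorem 2. Let $q=(X,a,\xi)\in\mathbb R^d$, where $\xi$ is a non-zero covector. Let $\Phi_k(T,q)$ list the pairings of $\xi$ with $g_x,g_y,g_z$ and all their iterated brackets at $X$. Take $\varrho$ outside the negligible sets supplied by Lemma 3 and by Proposition 1 for this family.

Suppose that the rank is deficient at some state, for some sizes. Then there is an analytic map $q(T)$ with $\Phi(T,q(T))\equiv0$ near $T_B$. Write $q(T_B)=(X_0,a,\xi_0)$. We will derive from this a kernel of finite rank that has the boundary singularity of a Green's function, which is impossible. The final step adapts the method of singular solutions from inverse problems (Isakov 1988).

#### 4.3.1. Choosing two controls

We claim that there are $e,e'\in\mathbb R^3$ and $v\in\mathbb R^n$ such that
$$
g_e(X_0)\notin\Sigma_{X_0},\qquad f_e(X)\cdot v=0\ \text{ for all }X,\qquad (\xi_0\cdot v)\,(f_{e'}(X_0)\cdot v)\ne0. \tag{4.8}
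$$
For torque control, $f_e$ does not depend on $X$, and we put $Q_e=\ker f_e$. For force control, let $Q_e$ consist of those $v$ whose driven component $v_*$ is everywhere perpendicular to $e$. Such a component is a translation perpendicular to $e$ plus a rotation about an axis parallel to $e$. In both cases, every $v\in Q_e$ satisfies the middle condition.

The directions $e$ for which $\xi_0$ annihilates $Q_e$ lie in a proper subspace of $\mathbb R^3$. For a torque, annihilation requires $\xi_0\parallel f_e$. For a force, it requires that $\xi_0$ act only on the driven body, with force part parallel to $e$ and torque part perpendicular to $e$; one of these parts is non-zero.

By Lemma 3, the directions with $g_e(X_0)\in\Sigma_{X_0}$ also form a proper subspace. Choose $e$ outside both subspaces, and any non-zero $e'\perp e$. Neither $\xi_0$ nor $f_{e'}(X_0)$ annihilates $Q_e$, so some $v\in Q_e$ satisfies (4.8).

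Let $\varphi_t$ be the flow of $g_e$. At $T=T_B$, put
$$
X(t)=\varphi_t(X_0),\qquad \xi(t)=(d\varphi_t)^{-T}\xi_0,\qquad
\beta(t)=(\xi(t)\cdot v)\,\big(f_{e'}(X(t))\cdot v\big).
$$
Since $g_e(X_0)\notin\Sigma_{X_0}$, some solid other than $B$ has non-zero normal velocity relative to $B$ at a boundary point $z_0$. Reversing $e$ if necessary, we may assume that it advances into the fluid there.

Fix $\psi_v$. Take a small open cylinder $\mathcal Z$ about $z_0$, aligned with the normal, whose closure misses $\overline D$ and $\operatorname{supp}\Delta\psi_v$. Take also a compact connected subset $\mathcal C$ of the initial fluid that contains $\operatorname{supp}\Delta\psi_v$ and meets both $D\setminus B$ and $\mathcal Z$. For sufficiently small $t_0$, the following hold on $0\le t\le t_0$:

1. $\beta(t)\ne0$, and (4.6) holds near $X(t)$ with the fixed $\psi_v$.
2. The set $\overline D$ misses the other solids, and $\mathcal C$ remains in the fluid.
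3. The fluid in $\mathcal Z$ is the connected region above a graph that rises strictly with $t$.

#### 4.3.2. A form of finite rank

For $(T,q)$ near $(T_B,q(T_B))$, define
$$
h(t;T,q)=\xi\cdot(d\varphi_t(X))^{-1}g_{e'}(\varphi_t(X)),
$$
using the fields belonging to $(T,a)$. After decreasing $t_0$, this is analytic in all its arguments for $|t|\le t_0$. Its $t$-derivatives at zero are the pairings of $\xi$ with $[g_e,[g_e,\dots,[g_e,g_{e'}]]]$. Hence
$$
h(t;T,q(T))\equiv0 .
$$

Choose $d+1$ distinct times $t_i\in(0,t_0)$. There are constants $c_i$, not all zero, such that $h_c=\sum_ic_ih(t_i;\cdot,\cdot)$ has $\partial_qh_c=0$ at $(T_B,q(T_B))$. Discard the times with $c_i=0$. Let $\tau$ be the largest remaining time and $c_\tau$ its coefficient.

Differentiating $h_c(T,q(T))\equiv0$ twice at $T_B$ gives
$$
\partial_T^2h_c[A,A']=-\partial_T\partial_qh_c[A,q'A']-\partial_T\partial_qh_c[A',q'A]-\partial_q^2h_c[q'A,q'A'],
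$$
where $q'=q'(T_B)$ takes values in $\mathbb R^d$. Therefore
$$
\text{the bilinear form }\partial_T^2h_c\text{ on }\mathcal K\text{ has rank at most }3d. \tag{4.9}
$$

#### 4.3.3. Continuation through the fluid

The function $h$ depends on $T$ only through the matrix field $M$. The first and second variational equations of the flow give
$$
\partial_T^2h(t)[A,A']=\mathcal L_t\big[\partial_T^2M[A,A']\big]+\mathcal B_t\big[\partial_TM[A],\partial_TM[A']\big]. \tag{4.10}
$$
Here $\mathcal L_t$ is linear and $\mathcal B_t$ is bilinear. They involve only the values and the first two $X$-derivatives of their arguments along $X([0,t])$, and they are continuous in the supremum norm of these data. If a matrix field $Z$ satisfies $Zf_e\equiv0$, then adding it to $M$ does not change $\varphi_t$, and so
$$
\mathcal L_t[Z]=\xi(t)\cdot(Zf_{e'})(X(t)). \tag{4.11}
$$

For $i=1,\dots,4$, let $x_i\in D\setminus B$, let $e_i\in\mathbb R^3$ be arbitrary, and put $\lambda_i=\Lambda_{x_i}^*e_i$. Take $A=\lambda_1\odot\lambda_2$ and $A'=\lambda_3\odot\lambda_4$. Writing $b_i=j_X(x_i)^Te_i$ and $\Gamma_{ik}=e_i\cdot\Gamma_X(x_i,x_k)e_k$, equation (4.4) becomes
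$$
\begin{gathered}
\partial_TM[A]=-b_1\odot b_2,\qquad \partial_TM[A']=-b_3\odot b_4,\\
\partial_T^2M[A,A']=\Gamma_{24}\,b_1\odot b_3+\Gamma_{23}\,b_1\odot b_4+\Gamma_{14}\,b_2\odot b_3+\Gamma_{13}\,b_2\odot b_4 .
\end{gathered}\tag{4.12}
$$
Substitution into (4.10) expresses $\partial_T^2h_c[A,A']$ as a kernel $\kappa$, with row variable $(x_1,e_1,x_2,e_2)$ and column variable $(x_3,e_3,x_4,e_4)$.

Consider the open set of points that lie in the fluid at all times in $[0,\tau]$, and let $\mathcal F$ be its component containing $D\setminus B$. By properties 2 and 3, $\mathcal F$ contains $\operatorname{supp}\Delta\psi_v$ and the part of $\mathcal Z$ that is fluid at time $\tau$. Through (4.5), the same expression defines $\kappa$ for all $x_i\in\mathcal F$. It is smooth and biharmonic in each $x_i$, so it solves the elliptic equation $\sum_i\Delta_{x_i}^2\kappa=0$ and is jointly analytic.

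By (4.9), the minors of $\kappa$ of size $3d+1$ vanish when all points lie in $D\setminus B$. They therefore vanish when the points lie anywhere in $\mathcal F$, so the extended kernel also has finite rank.

Now put $e_1=\Delta\psi_v(x_1)$ and $e_3=\Delta\psi_v(x_3)$, and integrate over $x_1$ and $x_3$. Fix a unit vector $\nu$, and set $e_2=e_4=\nu$, $x_2=x$ and $x_4=y$. The result is a scalar kernel $k(x,y)$ of finite rank on $\mathcal F\times\mathcal F$.

#### 4.3.4. Approaching the moving boundary

Let $z\in\mathcal Z$ lie on the advancing surface at time $\tau$. At each earlier $t_i$, it lies in the open fluid. Take a ball about $z$ whose closure lies in $\mathcal Z$ and in the fluid at these earlier times $t_i$. Let $\mathcal V\subset\mathcal F$ be the part of this ball that is fluid at time $\tau$.

By (4.6), the integrations turn the first term of $\partial_T^2M$ in (4.12) into
$$
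Z=2\,\big(\nu\cdot\Gamma_X(x,y)\nu\big)\,v\otimes v .
$$
This satisfies $Zf_e\equiv0$ by (4.8). Hence, by (4.11), its contribution to $k$ is
$$
2\sum_ic_i\beta(t_i)\ \nu\cdot\Gamma_{X(t_i)}(x,y)\nu .
$$

Every other contribution depends on $x$ and $y$ only through $j_X(x)$, $j_X(y)$, $\Gamma_X(x,x')$ and $\Gamma_X(x',y)$, with $x'\in\operatorname{supp}\Delta\psi_v$, and through their first two $X$-derivatives along $X([0,\tau])$. These are bounded for $x,y\in\mathcal V$, by regularity up to the boundary (Appendix C). The kernels $\Gamma_{X(t_i)}$ with $t_i<\tau$ are also bounded on $\mathcal V\times\mathcal V$, as is $G_B-G$. Thus
$$
k(x,y)=2c_\tau\beta(\tau)\ \nu\cdot(G_{X(\tau)}-G)(x,y)\nu+O(1)\qquad\text{on }\mathcal V\times\mathcal V, \tag{4.13}
$$
with $c_\tau\beta(\tau)\neq0$.

When either variable is fixed, (4.13) is bounded in the other. As $k$ has finite rank, a non-singular submatrix of maximal size gives a representation
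$$
k(x,y)=\sum_{r,s}k(x,y^r)\,\gamma_{rs}\,k(x^s,y),
$$
with finitely many fixed points $x^s,y^r\in\mathcal V$ and constants $\gamma_{rs}$. Hence $k$ is bounded on $\mathcal V\times\mathcal V$.

On the other hand, the no-slip condition gives
$$
\lim_{x\to z}\ \nu\cdot(G_{X(\tau)}-G)(x,y)\nu=-\nu\cdot G(z,y)\nu\le-\frac1{8\pi|z-y|},
$$
which is unbounded as $y\to z$. This contradicts (4.13). The system therefore has full rank at every state, and Theorem 1 completes the proof of Theorem 2. ∎

## 5. Systems of spheres

### 5.1. Global control by a force or a torque

We now return to the setting of Walker *et al.*, with $\Omega=\mathbb R^3$ and a catalogue containing only the unit ball.

**Corollary 1.** *For all $\varrho$ outside a negligible set, the following hold in unbounded fluid for every $N\ge1$ and all radii.*

(a) *A force on $B_\varrho$ alone can steer $B_\varrho$ and $N$ passive spheres between any two contact-free configurations, including orientations, in any prescribed time. So can a torque on $B_\varrho$ alone.*

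(b) *If $B_\varrho$ is instead passive or clamped, a force or a torque on any one sphere achieves the same for all the mobile bodies.*

(c) *In each case, any continuous contact-free path can be followed with arbitrary uniform accuracy and exact endpoints.*

*These shapes include strictly convex bodies arbitrarily close to the unit sphere in $C^\infty$.*

*Proof.* For (a) and (b), it suffices by Theorem 2 to show that $P$ is connected. Two bodies $x+K$ and $x'+K'$ are disjoint exactly when $x-x'\notin K'-K$. If $K$ and $K'$ are star-shaped about the origin, then so is $K'-K$. Dilating all the centres about the origin of $B$ therefore preserves disjointness. Once widely separated, the bodies can be rotated freely and rearranged along a sufficiently dilated path of distinct points in $\mathbb R^3$. Hence $P$ is connected.

For (c), divide the path into short pieces, each contained in a small connected open set, and apply Theorem 2 to each piece. The last assertion holds because negligible sets have dense complement. ∎

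The exceptional set is not empty. It contains the perfect sphere, since a torque on one of two spheres cannot change their separation (Walker *et al.* 2022). Part (b) gives one answer to the question of those authors about boundaries: a single fixed obstacle of generic shape, however small or distant, makes torque-driven perfect spheres globally controllable.

### 5.2. Two scalar controls

If the control is a torque, or a force applied to $B$, then $f_e$ does not depend on $X$. In these cases, Theorem 2 and Corollary 1 hold with $F_z\equiv0$, so that only two directions fixed in the frame of $B$ are used.

To see this, restrict $\Phi$ in §4.3 to the brackets of $g_x$ and $g_y$, and take $Q_e=\ker f_e$. In the $xy$-plane, Lemma 3 excludes at most one line of directions $e$, and the condition $\xi_0\parallel f_e$ excludes at most one more. Any remaining $e$, together with a perpendicular $e'$ in that plane, gives (4.8). The rest of the proof is unchanged. Two controls are the fewest possible, since one control confines the state to a curve.

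## 6. Discussion

In this work, we have shown that the number of particles places no limit on exact hydrodynamic control by one actuator, provided that one star-shaped body in the system has generic shape. The rank condition then holds at every contact-free state, however narrow the gaps, so barriers like that of the far-field model cannot occur.

No Lie bracket was evaluated. Instead, Theorem 3 and Proposition 1 replace perturbations of a surface by arbitrary symmetric perturbations of its scattering operator. Neither result mentions control, so they may be useful for other questions about generic particles. Their proof uses the invisibility of a line to three-dimensional Stokes flow, and it does not carry over to the plane.

The argument is not constructive. It does not certify any particular shape, and it bounds neither the order of the brackets nor the energy that a manoeuvre requires. In particular, it does not decide whether a force on one of many *perfect* spheres, with no other body present, gives full rank at every configuration. It does show that any failure in that system disappears under an arbitrarily small change to the shape of one sphere, and that the same change works for all numbers and radii of the remaining spheres.

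## Appendix A. Negligible sets

A zero set from Definition 2 is relatively closed in $\mathcal U$ and has empty interior, so it is nowhere dense. As $\mathcal S$ is a Baire space, negligible sets have dense complement.

Now let $\varrho=\sum_k\zeta_kY_k$, where the $Y_k$ are the real spherical harmonics and the $\zeta_k$ are independent with densities. Suppose that $\varrho\in\mathcal S$ almost surely. At each zero of $\phi$, some partial derivative in finitely many of the $\zeta_k$ is non-zero. Otherwise, analyticity would make $\phi$ vanish on a dense subset of a convex neighbourhood, and hence on that neighbourhood.

For fixed $l$, consider the zeros at which such a derivative involves only $\zeta_1,\dots,\zeta_l$. They form a Borel set that meets each slice in these variables in a Lebesgue-null set. Fubini's theorem and a countable union give probability zero.

## Appendix B. Proof of Lemma 1

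We use two standard facts (Galdi 2011; Sayas & Selgas 2014). First, for a finite union $K$ of disjoint bodies, $V_K$ consists of the fields in $V$ that vanish on $K$. Second, the Stokes single-layer operator on the surface of a body is an isomorphism from $H^{-1/2}$, modulo the normal field, onto the fields in $H^{1/2}$ with zero flux.

**(a)** Inclusion of sets reverses inclusion of the spaces $V_K$, which gives monotonicity. If $K_i\downarrow K$, then every test field supported off $K$ is supported off some $K_i$. Hence $\Pi_{K_i}\to\Pi_K$ strongly. Compactness of $w\mapsto\tilde w$ turns this into norm convergence of $T_{K_i}$.

**(b)** It suffices to approximate a divergence-free test field $u$, supported off $K$, by such fields that also vanish near a given line. Let $r$ denote distance from the line. The homotopy formula for the perpendicular retraction onto the line gives a smooth potential $A$ with $\nabla\times A=u$ and $A=O(r)$. Its value at a point depends only on $u$ along the perpendicular from that point to the line. Thus, in a thin tube about the line, $A$ vanishes near $K$ and outside a bounded set.

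Take a logarithmic cut-off $\chi_\eta(r)$, equal to $1$ for $r\le\eta^2$ and to $0$ for $r\ge\eta$, with $|\nabla^l\chi_\eta|\le Cr^{-l}/|\log\eta|$ for $l=1,2$. Then $u-\nabla\times(\chi_\eta A)$ has the required support, and
$$
\|\nabla\times(\chi_\eta A)\|_V^2\le C\eta^2+\frac{C}{|\log\eta|^2}\int_{\eta^2}^\eta\frac{dr}{r}\longrightarrow0 .
$$

**(c)** Nearby bodies have the form $\Theta(K)$, where $\Theta=\mathrm{id}+\theta$ and $\theta$ is supported in a fixed small neighbourhood of $K$. We may choose $\theta$ to depend continuously and affinely on the embedding, or on $\varrho$. The Piola transform
$$
u\mapsto(\det d\Theta)(d\Theta)^{-1}\,u\circ\Theta
$$
maps $V$ onto $V$ and $V_{\Theta(K)}$ onto $V_K$. It turns the inner product into a coercive form that is analytic in $\theta\in C^2$.

Choose the cut-off defining $\tilde w$ to equal $1$ near the support of $\theta$. Elements of $\mathcal H$ satisfy uniform interior Cauchy estimates, so the transform of $\tilde w$ is analytic in $\theta$ as an operator from $\mathcal H$ to $V$. Projection onto the fixed space $V_K$ requires only the inversion of the coercive form, and is therefore analytic as well.

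**(d)** The flow $(\Pi_{K(\varepsilon)}-\Pi_B)\tilde w$ is the single-layer potential with kernel $G_B$ that equals $\Lambda_{(\cdot)}w$ on the beads. Following the rescaling method of Lanza de Cristoforis (2008), transfer its density to the fixed surfaces $\partial E_i$, preserving total force. The boundary equation becomes
$$
\big(\varepsilon^{-1}\mathsf S+\mathsf K(\varepsilon)\big)\sigma=\mathsf b(\varepsilon)w .
$$
Here $\varepsilon=\operatorname{diag}(\varepsilon_1,\varepsilon_2)$, and $\mathsf S$ consists of the single-layer operators of the two spheroids. The operator $\mathsf b(\varepsilon)$ evaluates $\Lambda_{(\cdot)}w$ on the beads. The diagonal blocks of $\mathsf K$ have kernel $G_B-G$, and its off-diagonal blocks have kernel $G_B$. Both $\mathsf b$ and $\mathsf K$ are analytic at $\varepsilon=0$ and produce data with zero flux, and $\mathsf K$ annihilates the normal fields. Hence
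$$
T_{K(\varepsilon)}-T_B=\mathsf b^*\big(1+\varepsilon\mathsf S^{-1}\mathsf K\big)^{-1}\varepsilon\mathsf S^{-1}\mathsf b
$$
is analytic at $\varepsilon=0$.

At $\varepsilon=0$, the data are the constants $\Lambda_xw$ and $\Lambda_yw$, and the off-diagonal kernel is the constant $G_B(x,y)$. Constant data $c$ on $\partial E_i$ produce the total force $C_ic$. The first two terms of the Neumann series now give the stated derivatives.

**(e)** Suppose that $\Lambda_xw=0$ for $x\in O$. By analyticity, this holds throughout the connected set $D\setminus B$, so $\Pi_B\tilde w=w$ in all of $D$. Thus $\Pi_B\tilde w$ is a Stokes flow both in $D$ and outside $B$. Its vorticity is harmonic and square-integrable on $\mathbb R^3$, and so vanishes. Hence $\Pi_B\tilde w=0$ and $w=0$. ∎

## Appendix C. Dependence on the state

Near a given $(X,a)$, let $A_i$ be the similarities that carry the $N$ catalogue bodies and $\overline D$ to their new placements in the laboratory frame. Put $\Theta=\mathrm{id}+\sum_i\chi_i(A_i-\mathrm{id})$, where the $\chi_i$ are fixed cut-offs, equal to $1$ near the respective sets, with disjoint compact supports in $\Omega$.

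The Piola transform reduces the problems for $u_U^0$ and $G^0w$ to a fixed Hilbert space. The resulting coercive forms and data are analytic in $(X,a)$, and so are the solutions. As $\Theta$ is rigid near $\overline D$, restriction to $D$ shows that $L$ and $H$ are analytic in operator norm. The energy $R^0$ is analytic as well.

The same transformation applies with $B$ present. Differentiating the transformed problem in $X$ and using local boundary regularity for the Stokes system (Galdi 2011, Chapter IV) shows that $u_U(x)$ is jointly smooth in $(X,x)$ up to the solid boundaries. The same holds for $G_X(x,x')$ when $x'$ ranges over a compact subset of the fluid and $x$ stays away from that subset. Indeed, subtracting a divergence-free cut-off of the Stokeslet leaves a problem with smooth forcing. Compactness of $X([0,\tau])$ then gives the uniform bounds used in §4.3.4.

## References

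Alouges, F. & Giraldi, L. 2013 Enhanced controllability of low Reynolds number swimmers in the presence of a wall. *Acta Appl. Math.* **128**.

Chambrion, T. & Munnier, A. 2012 Generic controllability of 3D swimmers in a perfect fluid. *SIAM J. Control Optim.* **50**.

Cichocki, B., Felderhof, B. U., Hinsen, K., Wajnryb, E. & Bławzdziewicz, J. 1994 Friction and mobility of many spheres in Stokes flow. *J. Chem. Phys.* **100**.

Coron, J.-M. 2007 *Control and Nonlinearity.* American Mathematical Society.

Galdi, G. P. 2011 *An Introduction to the Mathematical Theory of the Navier–Stokes Equations: Steady-State Problems*, 2nd edn. Springer.

Gérard-Varet, D. & Giraldi, L. 2015 Rough wall effect on micro-swimmers. *ESAIM Control Optim. Calc. Var.* **21**. arXiv:1309.7819.

Glass, O. & Horsin, T. 2016 Lagrangian controllability at low Reynolds number. arXiv:1602.03045.

Isakov, V. 1988 On uniqueness of recovery of a discontinuous conductivity coefficient. *Commun. Pure Appl. Math.* **41**.

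Kim, S. & Karrila, S. J. 2005 *Microhydrodynamics: Principles and Selected Applications.* Dover.

Kolumbán, J. J. 2022 Remote trajectory tracking of a rigid body in an incompressible fluid at low Reynolds number. arXiv:2202.13709.

Lanza de Cristoforis, M. 2008 Asymptotic behavior of the solutions of the Dirichlet problem for the Laplace operator in a domain with a small hole. A functional analytic approach. *Analysis* **28**.

Lobry, C. 1972 Une propriété générique des couples de champs de vecteurs. *Czechoslovak Math. J.* **22**.

Lohéac, J. & Munnier, A. 2014 Controllability of 3D low Reynolds number swimmers. *ESAIM Control Optim. Calc. Var.* **20**. arXiv:1202.5923.

Mertz, L., Nersesyan, V. & Rissel, M. 2026 Controllability and exponential mixing in singular interacting particle systems. arXiv:2607.08435.

Moreau, C. 2026 The Stokes resistance of an arbitrary particle: a classification of hydrodynamic symmetries. arXiv:2608.23907.

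Privat, Y. & Sigalotti, M. 2010 The squares of the Laplacian–Dirichlet eigenfunctions are generically linearly independent. *ESAIM Control Optim. Calc. Var.* **16**.

Sayas, F.-J. & Selgas, V. 2014 Variational views of Stokeslets and stresslets. *SeMA J.* **63**.

Shum, H., Zoppello, M., Astwood, M. & Morandotti, M. 2025 Control of microparticles through hydrodynamic interactions. *J. Fluid Mech.* **1004**, A4. arXiv:2406.05235.

Walker, B. J., Ishimoto, K., Gaffney, E. A. & Moreau, C. 2022 The control of particles in the Stokes limit. *J. Fluid Mech.* **942**, A1. arXiv:2105.13550.
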